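# When Stochastic Rounding Decreases Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Yu and Drineas proved that stochastic rounding (SR) keeps the smallest singular value of a tall matrix above a noise floor, and that it adds expected energy to a spectral tail lying below a gap. We ask how far these guarantees extend to individual singular values. Consider an $n\times d$ matrix, $n\ge d$, rounded independently on a uniform grid, each of whose columns receives a constant fraction of the largest possible rounding variance. First, we find the worst-case level up to which a singular value increases with high probability, including its leading constant. We do this for the smallest singular value at constant aspect ratio, and for the $k$-th largest when $1\ll k\ll n$; the matching examples use $O(\log n)$ bits. Second, we count the singular values that increase. If $n/d$ exceeds a constant and the grid has $2^B$ points, then $\Omega(\min\{d,2^{-B}\sqrt{nd}\})$ of them increase, with probability tending to one as this quantity grows. This is optimal up to constants and an additive $\log d$: we construct matrices on which SR, with high probability, decreases **every** singular value except the largest $O(2^{-B}\sqrt{nd}+\log d)$.

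## 1 Introduction

Stochastic rounding sends a number to one of its two neighbours on a grid, with probabilities that make the result unbiased. It is widely used in low-precision computation, and it also changes the spectrum of the matrix being rounded. Dexter et al. [2] showed that it bounds the smallest singular value of a very tall matrix away from zero. Ma, Yu and Drineas [1] extended this to large constant aspect ratios. They also proved that, under a spectral gap and further assumptions, SR increases the expected sum of the squared singular values below the gap.

Two points remain open. *First,* a noise floor says nothing about a singular value that already lies above it, so these results do not determine how small a singular value must be in order to increase. *Second,* a gain in total energy does not say how many singular values share the gain.

We therefore ask: *which singular values is SR guaranteed to increase, and how many of them?* We give lower bounds and matching examples for both parts of the question.

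### 1.1 The Quantizer

We use the uniformly dithered quantizer of [1], which has $2^B$ equally spaced points in $[-R,R]$ at resolution $\rho$. **We rescale so that $\rho=2$.** To restore units, multiply all singular values by $\rho/2$. Now $R=2^B-1$, and the grid consists of the odd integers in $[-R,R]$. An odd entry is left unchanged, while an even entry receives a uniformly random error $\pm1$.

Let $A\in[-R,R]^{n\times d}$ with $n\ge d\ge2$. Rounding its entries independently gives $\tilde A=A+E$. The entries of $E$ are centered, each lies in an interval of length $2$, and $S_{ij}:=\operatorname{Var}(E_{ij})\le1$. The least column and row variances are
$$m=\min_j\sum_iS_{ij},\qquad m'=\min_i\sum_jS_{ij}.$$
The normalized column variance of [1] is $\nu=m/(4n)\in[0,1/4]$.

### 1.2 Our contributions

Our *first contribution* (Section 3) locates the level at which the guarantee of an increase ends. For $d\asymp n$, Theorem 4 gives the worst-case value of $\sigma_d(\tilde A)$ as an explicit function of $\sigma_d(A)$, $m$ and $d$, up to $o(\sqrt n)$. The fixed point of this function is the threshold. For $1\ll k\ll n$ and $\nu$ bounded below, Theorem 6 shows that the threshold for $\sigma_k$ is
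$$\frac{m+m'}{\sqrt{8k}}.$$
This exceeds the noise floor $\sqrt m$ by a factor of order $\sqrt{n/k}$. It needs no spectral gap and applies to square matrices. The matching examples use $O(\log n)$ bits.

Our *second contribution* (Section 4) concerns the regime of [1] in which $\nu\ge\nu_0$ and $n/d$ exceeds a constant. For fixed $\nu_0\in(0,1/4)$, Theorem 10 shows that the worst-case number of singular values that increase has order
$$\min\{d,\;2^{-B}\sqrt{nd}\},$$
provided this quantity is at least $\log d$. At constant aspect ratio, only a fraction of order $2^{-B}$ of the singular values has to increase, and all the others can decrease together. This can happen even under the gap hypotheses of [1] (Corollary 11). Their bound on tail energy therefore cannot be upgraded to a statement about most singular values in the tail.

## 2 Background

### 2.1 Notation

Singular values are listed in decreasing order, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the semidefinite order. The letters $C,c$ denote positive constants whose values may vary. We write
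$$\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},$$
whose $k$-th largest eigenvalue is $\sigma_k(X)$.

We use two standard facts. If $\operatorname{rank}Y\le r$, then $\sigma_{i+r}(X+Y)\le\sigma_i(X)$. The inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and of its Schur complement.

### 2.2 Quadratic Forms in the Noise

**Lemma 1.** *Let $E$ be any matrix with independent centered entries bounded by $2$. Let $M$ be deterministic, and let $U,V$ be deterministic with at most $t$ orthonormal columns each. For an absolute constant $C_0\ge1$, each of the following holds with probability at least $1-2e^{-t}$.*

*(a) $\|U^\top EV\|\le C_0\sqrt t$.*

*(b) If $M$ is symmetric, then $\|V^\top(E^\top ME-\mathbb E[E^\top ME])V\|\le C_0(\|M\|_F\sqrt t+\|M\|t)$.*

*(c) If $U,V$ have equally many columns, then $\sup_{\|x\|=1}|(EVx)^\top ME^\top Ux|\le C_0(\|M\|_F\sqrt t+\|M\|t)$.*

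This is a standard net argument; see Appendix A.2.

### 2.3 Comparison with a Free Operator

Let $\ell_e$ be the creation operators on the full Fock space $\mathcal F$. They satisfy $\ell_e^*\ell_f=\delta_{ef}I$, and the operators $\ell_e+\ell_e^*$ form a free semicircular family.

**Theorem 2** (Brailovskaya and van Handel [4]). *Let $H=H_0+\sum_e\xi_eZ_e$, with $H_0,Z_e$ deterministic real symmetric $r\times r$ matrices, $r\ge2$. Let the $\xi_e$ be independent and centered, with $|\xi_e|\le2$ and variances $S_e\le1$. Suppose that $\|\sum_ec_eZ_e\|_F^2\le2\sum_ec_e^2$ for all real $c_e$. With probability at least $1-2r^{-2}$, every eigenvalue of $H$ is within $Cr^{1/3}\log r$ of the spectrum of*
$$H_{\rm free}=H_0\otimes I+\sum_e\sqrt{S_e}\,Z_e\otimes(\ell_e+\ell_e^*).$$

This is the sharp matrix concentration theorem of [4, §2.3.2] with $t=3\log r$. In the notation used there, $\sigma_*(H)\le v(H)\le\sqrt2$, $R(H)\le2\sqrt2$ and $\sigma(H)\le\sqrt{2r}$. The error does not depend on $H_0$.

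## 3 The Threshold for One Singular Value

Fix $k\le d$. Let $U,V$ hold the top $k$ left and right singular vectors of $A$, so that $AV=U\Sigma$. With $\bar m=\max\{m,k\}$, define $\Phi_{m,k}(s)\ge0$ by
$$\Phi_{m,k}(s)^2=\max_{0\le u<1}\Big\{s^2u^2+\bar mu-\frac{ku}{1-u}\Big\}.\tag{1}$$

Put $P=I_n$ if $m\ge k$, and $P=UU^\top$ otherwise. We study the compression $Y=P\tilde AV$ through its free model
$$Y_{\rm free}=U\Sigma\otimes I+\sum_{i,j}Z_{ij}\otimes(\ell_{ij}+\ell_{ij}^*),\qquad Z_{ij}=\sqrt{S_{ij}}\,Pe_ie_j^\top V.$$

**Lemma 3.** *Every unit vector $\psi$ satisfies $\|Y_{\rm free}\psi\|\ge\Phi_{m,k}(\sigma_k(A))-1$.*

The proof, in Appendix A.3, pairs $Y_{\rm free}\psi$ with its deterministic and creation parts and then completes a square.

**Theorem 4.**

*(i) For every $A$, with probability at least $1-2/n$,*
$$\sigma_k(\tilde A)\ge\Phi_{m,k}(\sigma_k(A))-Cn^{1/3}\log n\qquad\text{for all }k\le d.$$

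*(ii) Let $n\to\infty$ with $d\asymp n$. Let $p\le n$ be an integer, and let $s=O(\sqrt n)$ be an even integer with $0\le s<R$. There is a matrix $A$ with $m\ge p$ and $\sigma_d(A)=s$ such that, with probability tending to one,*
$$\sigma_d(\tilde A)\le\Phi_{p,d}(s)+o(\sqrt n).$$

*Proof.* (i) Fix $k$ and put $\varphi=\max\{\Phi_{m,k}(\sigma_k(A))-1,0\}$. Let $\delta$ be the error in Theorem 2 for $r=n+k$, and set
$$H=\mathcal H(Y)+\delta\operatorname{diag}(-I_n,I_k).$$
For $-\delta<z<\sqrt{\varphi^2+\delta^2}$, the upper left block of $H_{\rm free}-z$ is invertible. Its Schur complement is
$$\frac{Y_{\rm free}^*Y_{\rm free}+\delta^2-z^2}{\delta+z},$$
which is invertible by Lemma 3. So this interval contains no spectrum of $H_{\rm free}$.

The number $\sqrt{\sigma_k(Y)^2+\delta^2}\ge\delta$ is an eigenvalue of $H$. By Theorem 2 it is at least $\varphi-\delta$, except with probability $2n^{-2}$. Hence $\sigma_k(\tilde A)\ge\sigma_k(Y)\ge\varphi-2\delta$. Take a union bound over $k$.

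(ii) See Appendix A.4. ∎

Define $s_*(m,d)\ge0$ by
$$s_*(m,d)^2=\max_{0\le u<1}\ \frac{u}{1-u^2}\Big(\max\{m,d\}-\frac d{1-u}\Big).\tag{2}$$
It vanishes for $m\le d$. It is at most $m/\sqrt{8d}$, with asymptotic equality as $m/d\to\infty$ (take $1-u=2d/m$).

**Corollary 5.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $d\asymp n$. If $\sigma_d(A)\le s_*(m,d)-\varepsilon\sqrt n$, then $\sigma_d(\tilde A)>\sigma_d(A)$ with probability tending to one. If $s\ge s_*(p,d)+\varepsilon\sqrt n$ in Theorem 4(ii), then that matrix has $\sigma_d(\tilde A)<\sigma_d(A)$ with probability tending to one.*

*Proof.* Let $f(u)$ be the function maximized in (2). For $k=d$, the function maximized in (1) equals $s^2+(1-u^2)(f(u)-s^2)$. So $\Phi-s$ has the sign of $s_*-s$.

After division by $\sqrt n$, both differences depend only on $(m/n,d/n,s/\sqrt n)$. This triple ranges over a compact set on which $d/n$ is bounded below. On that set the maximizers stay away from $u=1$, so both differences are continuous. Thus $|s-s_*|\ge\varepsilon\sqrt n$ forces $|\Phi-s|\ge c\sqrt n$, and Theorem 4 applies. ∎

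When $k=o(n)$, a singular value near the threshold moves by only about $\sqrt k$, so a finer argument is needed. The row variance now also contributes.

**Theorem 6.** *Fix $\nu_0>0$ and $\varepsilon\in(0,1)$. Let $k\le d\le n$, with $k\to\infty$ and $k/n\to0$.*

*(i) If $\nu\ge\nu_0$ and $\sigma_k(A)\le(1-\varepsilon)(m+m')/\sqrt{8k}$, then $\sigma_k(\tilde A)>\sigma_k(A)$ with probability tending to one.*

*(ii) Let $4\nu_0n\le p\le n-k$ and $0\le q\le d-k$ be integers. Let $s<R$ be an even integer with $s\ge(1+\varepsilon)(p+q)/\sqrt{8k}$. There is a matrix $A$ with $\sigma_k(A)=s$, $m\in[p,p+k]$ and $m'\in[q,q+k]$ such that $\sigma_k(\tilde A)<\sigma_k(A)$ with probability tending to one.*

The proof, in Appendix A.5, balances two effects. Noise between the top $k$ singular directions and the remaining ones lifts a singular value $s$ by about $(m+m')/(2s)$. Noise among the top $k$ directions can lower it by $\sqrt{2k}$.

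## 4 How Many Singular Values Increase

Throughout this section, $\nu_0\in(0,1/4)$ is fixed and $d\le\eta n$, where $\eta=\eta(\nu_0)>0$ is small. Constants may depend on $\nu_0$. We reach the main result, Theorem 10, in four steps.

1. A trace inequality gives a lower bound on the number of increases (Lemma 7).
2. We build a matrix whose Gram matrix is perturbed, to first order, only in the rows and columns of a few *hubs*.
3. We show that the hubs push down all the other eigenvalues at once (Lemmas 8 and 9).
4. This push exceeds the entire second-order gain $E^\top E$.

**Lemma 7.** *If $\nu\ge\nu_0$, then with probability at least $1-4e^{-d}-e^{-cnd/R^2}$, at least $\min\{d/2,\,c\sqrt{nd}/R\}$ singular values strictly increase.*

*Proof.* Write $A=U\Sigma V^\top$ with $\Sigma$ of order $d$, and put $X=U^\top EV$. Then
$$V^\top\tilde A^\top\tilde AV=(\Sigma+X)^\top(\Sigma+X)+\big(V^\top E^\top EV-X^\top X\big).$$
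By Lemma 1, except with probability $4e^{-d}$, we have $\|X\|\le C_0\sqrt d$, and the last bracket is at least $(m-C\sqrt{nd})I\succeq(m/2)I$. Writing $\sigma_i=\sigma_i(A)$ and $\tau_i=\sigma_i(\Sigma+X)$, we get
$$\sigma_i(\tilde A)^2\ge\tau_i^2+m/2\ge\sigma_i^2+2\sigma_i(\tau_i-\sigma_i)+m/2.$$

Let $D$ be the set of indices whose singular value does not increase. For $i\in D$, we have $\sigma_i>0$ and $\tau_i-\sigma_i\le-m/(4\sigma_i)$. For every $i$, we have $\tau_i-\sigma_i\le C_0\sqrt d$. The nuclear norm dominates the trace, so
$$\operatorname{tr}X\le\sum_i(\tau_i-\sigma_i)\le(d-|D|)\,C_0\sqrt d-\frac m4\sum_{i\in D}\frac1{\sigma_i}.$$

Suppose $|D|\ge d/2$. Jensen's inequality and $\|A\|_F\le R\sqrt{nd}$ give
$$\frac m4\sum_{i\in D}\frac1{\sigma_i}\ge\frac{m|D|^{3/2}}{4\|A\|_F}\ge\frac{\nu_0d\sqrt n}{3R}.$$
Since $\|UV^\top\|_F^2=d$, Hoeffding's inequality gives $\operatorname{tr}X\ge-\nu_0d\sqrt n/(6R)$, except with probability $e^{-cnd/R^2}$. Therefore $d-|D|\ge\nu_0\sqrt{nd}/(6C_0R)$. ∎

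**The construction.** Let $L$ be a large integer depending only on $\nu_0$. The constants in the construction and in the proofs of Lemmas 8 and 9 do not depend on $L$. Put
$$b=\big\lceil\sqrt{nd}/R+\log d\big\rceil,\qquad N=L^2b.$$
Assume $N<d$. This implies $R\ge\sqrt{nd}/b>L^2$.

Let $h$ be the largest power of two with $3h\le(1-4\nu_0)n$. Then $h\asymp n$ and $h>d$. Take distinct columns $w_0,\dots,w_d$ of a Hadamard matrix of order $h$. Column $j$ of $A$ is the stacked vector
$$(x_jw_j;\ y_jw_j;\ z_jw_j;\ 0)\in\mathbb R^n,$$
for integers $x_j,y_j,z_j$ chosen below. The columns are orthogonal, so their squared norms are the squared singular values. Each column ends in at least $4\nu_0n$ zeros, so $\nu\ge\nu_0$.

The first $N$ columns are the *hubs*. They use $(x_j,y_j,z_j)=(R-1,0,0)$ and have squared norm $\Lambda=h(R-1)^2\asymp R^2n$.

The other columns are the *leaves*. With $g_0=\lceil2d/b\rceil$, divide them into consecutive groups $I_1,\dots,I_g$ of sizes
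$$|I_a|=\lceil ab/g_0\rceil,$$
where the last group may be smaller. Then $g\le g_0$ and $|I_a|\le b$.

Let $\Delta\asymp n$ be the least multiple of $8h$ with $\Delta\ge4C_0^2n$. Let $\theta_0$ be the largest number of the form $h(8t+3)$, $t\in\mathbb Z$, that does not exceed $\Lambda$. For $1\le a\le g$, set
$$\theta_a=\theta_0-a\Delta,\qquad\lambda_a=\theta_a-\Delta/2.$$
Because $R>L^2$ is large,
$$0\le\Lambda-\lambda_a\le(g_0+2)\Delta\le CR\sqrt{nd}\le\Lambda/2.\tag{3}$$
By Gauss's three-square theorem, every positive integer congruent to $3$ modulo $8$ is a sum of three odd squares. For $j\in I_a$, choose odd $x_j,y_j,z_j$ with $h(x_j^2+y_j^2+z_j^2)=\theta_a$. All entries of $A$ then lie in $[-R,R]$.

**The perturbation.** The hub columns of $E$ form an $n\times N$ matrix $E_H$ of independent signs. The leaves receive no noise in the first $3h$ rows, and these rows support $A$. Hence
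$$\tilde A^\top\tilde A=K+E^\top E,\qquad K=\begin{pmatrix}K_H&E_H^\top A_{\rm leaf}\\A_{\rm leaf}^\top E_H&\Theta\end{pmatrix}.\tag{4}$$
Here $A=[A_H,A_{\rm leaf}]$, $K_H=\Lambda I+A_H^\top E_H+E_H^\top A_H$, and $\Theta$ is diagonal with value $\theta_a$ on $I_a$.

Let $U_a$ hold the normalized columns of group $a$. The Schur complement of $\Theta-\lambda_aI$ in $K-\lambda_aI$ is
$$\Gamma_a=K_H-\lambda_aI+\sum_{a'=1}^g\frac{\theta_{a'}}{\lambda_a-\theta_{a'}}\,E_H^\top U_{a'}U_{a'}^\top E_H.\tag{5}$$
We want $\Gamma_a$ to have many negative eigenvalues, and the groups $a'>a$ work against this. The linear growth of the group sizes keeps their net effect bounded. With equal sizes, the trace in the next lemma could be of order $b\log g$.

**Lemma 8** (Distant groups). *The matrix*
$$M_a=\sum_{a':\,|a'-a-1/2|>L}\frac{U_{a'}U_{a'}^\top}{a'-a-1/2}$$
*satisfies $\|M_a\|\le1/L$, $\|M_a\|_F^2\le2b/L$ and $\operatorname{tr}M_a\le6b$.*

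**Lemma 9** (Negative directions). *With probability at least $1-1/d$, we have $\|E\|^2\le\Delta/4$, and every $\Gamma_a$ has at least $|I_a|$ negative eigenvalues.*

Both lemmas are proved in Appendix A.6. For Lemma 9, we find hub directions that interact strongly with group $a$ and not at all with the next $L$ groups.

**Theorem 10.** *Fix $\nu_0\in(0,1/4)$. There are $c,C,\eta>0$ such that the following hold for $2\le d\le\eta n$ and $B\ge1$, where $N_B=2^{-B}\sqrt{nd}$.*

*(i) For every $A\in[-R,R]^{n\times d}$ with $\nu\ge\nu_0$, at least $c\min\{d,N_B\}$ singular values strictly increase, with probability at least $1-4e^{-d}-e^{-cN_B^2}$.*

*(ii) There is an $A\in[-R,R]^{n\times d}$ with $\nu\ge\nu_0$ such that, with probability at least $1-1/d$,*
$$\sigma_i(\tilde A)^2\le\sigma_i(A)^2-n\qquad\text{for all }C(N_B+\log d)<i\le d.$$

*Proof.* Part (i) is Lemma 7.

For (ii), choose $C$ so that $N\le C(N_B+\log d)$. If $N\ge d$, the claim is vacuous and $A=0$ works. Otherwise use the construction, and condition on the event of Lemma 9. By additivity of inertia, the number of eigenvalues of $K$ that are at least $\lambda_a$ is at most
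$$\sum_{a'\le a}|I_{a'}|+(N-|I_a|)=N+\sum_{a'<a}|I_{a'}|.$$
Every index $i\in I_a$ exceeds this number, so the $i$-th largest eigenvalue of $K$ is below $\lambda_a$. The columns of $A$ are ordered by norm, so $\sigma_i(A)^2=\theta_a$. By (4),
$$\sigma_i(\tilde A)^2\le\lambda_a+\Delta/4=\sigma_i(A)^2-\Delta/4\le\sigma_i(A)^2-n.\qquad∎$$

The loss $n$ is at least the rounding variance of any column, which is the gain per singular value suggested by the energy bound of [1]. Adding a spectral gap does not remove the phenomenon; see Appendix A.7.

**Corollary 11.** *In the setting of Theorem 10, fix $\beta\ge1$. There is $C=C(\nu_0,\beta)$ such that, whenever $N':=C(N_B+\log d)<d$, some $A\in[-R,R]^{n\times d}$ of full column rank satisfies*
$$\nu\ge\nu_0,\qquad\sigma_1(A)\ge\beta\max\{\sigma_2(A),\sqrt{nd}\},$$
*and, with probability at least $1-2/d$, all but $N'$ of its singular values strictly decrease.*

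**Remark 12.** For large $\beta$ and $d\ge C\sqrt n$, these matrices meet the hypotheses of the cluster bound in [1, §4], with the gap at index $1$. There is no contradiction. The energy of the tail grows in expectation, and a few singular values receive all of the gain.

## 5 Conclusions

In the regimes treated here, SR is guaranteed to increase a singular value up to an explicit level, and the guarantee fails just above that level. The number of singular values that must increase is set by the bit budget.

Some cases remain open. For interior indices with $k\asymp n$ and $k<d$, Theorem 4(i) gives a lower bound, but we do not determine the worst case. The two parts of Theorem 10 differ by an additive $\log d$, and we have not optimized their constants. The construction needs entries that lie on the grid, so it excludes $\nu=1/4$. Finally, the singular values that fall in it have order $2^B\sqrt n$ and change by a small relative amount. The example limits what can be said about the direction of the change, and it is consistent with the benefit of SR for nearly singular matrices.

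## A Appendix

### A.1 Prior Work

**Rounding as a regularizer.** The closest work is [1], which builds on [2] and on the deterministic cluster bounds of [3]. The lower bounds on $\sigma_d(\tilde A)$ in [1, 2] do not use the size of $\sigma_d(A)$. The same is true of Tikhomirov's bound for an arbitrary shift of an i.i.d. matrix [12]. We follow [1] in applying the results of [4] to SR, but we apply them to the rounded matrix rather than to the noise alone.

**Random perturbations of singular values.** O'Rourke, Vu and Wang [9] compress onto the top singular subspaces to show that $\sigma_k$ falls by at most $O(\sqrt k)$. For fixed rank and Gaussian noise, the upward shift of about $(n+d)/(2s)$ follows from [10]. Theorem 6 combines the two effects with sharp constants, for growing $k$, unequal variances and an arbitrary remaining spectrum. The decomposition that opens the proof of Lemma 7 is due to Stewart [13]. We know of no earlier bound or construction like those in Theorem 10.

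**Free operators.** Fock-space bounds on the smallest singular value of a centered matrix appear in [5]. Completing a square with a matrix weight comes from Lehner's formula [6], and [7] gives variational formulas for the extreme singular values of a given free operator. Lemma 3 bounds the worst case over means and variance profiles. The extremal model is the information-plus-noise model of [8].

### A.2 Proof of Lemma 1

For unit vectors $x,y$, the linear form $y^\top U^\top EVx$ in the entries of $E$ has a coefficient vector of norm one. By Hoeffding's inequality it is $O(\sqrt t)$, except with probability $2e^{-6t}$.

The maps $E\mapsto EVx$ and $E\mapsto E^\top Ux$ are contractions from the Frobenius norm to the Euclidean norm. So $(EVx)^\top M(EVx)$ and $(EVx)^\top ME^\top Ux$ are quadratic forms in the entries of $E$, whose matrices have Frobenius norm at most $\|M\|_F$ and spectral norm at most $\|M\|$. By the Hanson–Wright inequality [11], each is within $C(\|M\|_F\sqrt t+\|M\|t)$ of its mean, except with probability $2e^{-6t}$. The mean in (c) is $\sum_{ij}\operatorname{Var}(E_{ij})M_{ij}(Ux)_i(Vx)_j=O(\|M\|_F)$.

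Take a union bound over $1/4$-nets of the unit spheres, each with at most $9^t$ points. Passing from the nets to the spheres costs a factor of two. ∎

### A.3 Proof of Lemma 3

We omit tensor factors $I$, and write $F=U\Sigma$, $s=\sigma_k(A)$ and $\Phi=\Phi_{m,k}(s)$. We may assume $\Phi>0$.

**Step 1: Covariance bounds.** Since $S_{ij}\le1$, every $M$ satisfies $\sum_e\langle Z_e,M\rangle^2\le\|M\|_F^2$. Applying this to rank-one matrices shows that, for $G\succeq0$ of the appropriate order,
$$\sum_eZ_eGZ_e^\top\preceq(\operatorname{tr}G)I,\qquad\sum_eZ_e^\top GZ_e\preceq(\operatorname{tr}G)I.\tag{6}$$
Each $Z_e$ has rank at most one, so $Z_eMZ_e=\langle Z_e,M^\top\rangle Z_e$. The same inequality and its dual then give
$$\Big\|\sum_eZ_eMZ_e\Big\|\le\|M\|_F.\tag{7}$$
If $P=I$, we also have $\sum_eZ_e^\top Z_e\succeq mI$.

**Step 2: Choice of a weight.** Let $u\in(0,1)$ attain the maximum in (1). Put $T=(1-u)/u$ and $\gamma_0=k/T-us^2$, so that
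$$\Phi^2=u(\bar m-k-\gamma_0).$$
We claim that there is a $\gamma$ for which $G=(u\Sigma^2+\gamma I)^{-1}$ is positive definite and
$$\operatorname{tr}G\le T,\qquad u\|G\Sigma\|_F\le1,\qquad u(\bar m-k)-\gamma(1-u\operatorname{tr}G)\ge\Phi^2.\tag{8}$$
At $\gamma=\gamma_0$ we have $0\prec G\preceq(T/k)I$, so $\operatorname{tr}G\le T$.

*Case $\gamma_0<0$.* Take $\gamma=\gamma_0$. The last inequality in (8) follows from $1-u\operatorname{tr}G\ge u$. The function $\sigma/(u\sigma^2+\gamma)$ decreases for $\sigma\ge s$, so $u\|G\Sigma\|_F\le s(1-u)/\sqrt k$. Stationarity in (1) reads $2s^2u+\bar m=k/(1-u)^2$. Since $\bar m\ge k$, this gives $2us^2(1-u)^2\le2uk$, which proves the middle inequality.

*Case $\gamma_0\ge0$.* This case requires $m>k$, because $\Phi>0$. Decrease $\gamma$ from $\gamma_0$ until $\operatorname{tr}G=T$ or $\gamma=0$. Either way, the left side of the last inequality in (8) equals $u(m-k-\gamma)\ge\Phi^2$. Moreover $u\Sigma^2G\preceq I$, so $u^2\|G\Sigma\|_F^2\le u\operatorname{tr}G\le1$.

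**Step 3: A test vector.** Let $\mathcal L=\sum_eZ_e\otimes\ell_e$ and $\mathcal L'=\sum_eZ_e^\top\otimes\ell_e$, so that $Y_{\rm free}=F+\mathcal L+\mathcal L'^*$. Define
$$\phi=\mathcal L\psi,\qquad y=u(F\psi+\phi),\qquad f=\mathcal L'y+uF^\top\phi.$$
Expanding, and using $2/u-1=1/u+T$, gives
$$2\operatorname{Re}\langle y,Y_{\rm free}\psi\rangle-\|y\|^2=u\|F\psi\|^2+u\|\phi\|^2+T\|y\|^2+2\operatorname{Re}\langle f,\psi\rangle.$$
The last term is at least $-\langle f,Gf\rangle-\langle\psi,G^{-1}\psi\rangle$. By $\ell_e^*\ell_{e'}=\delta_{ee'}I$ and (6)–(8),
$$\langle f,Gf\rangle\le T\|y\|^2+u^2\langle\phi,FGF^\top\phi\rangle+2\|y\|.$$
Combining these three relations,
$$2\|y\|\big(\|Y_{\rm free}\psi\|+1\big)-\|y\|^2\ge-\gamma+\big\langle\phi,(uI-u^2FGF^\top)\phi\big\rangle.\tag{9}$$

**Step 4: Conclusion.** If $m\ge k$, Step 1 shows that the inner product in (9) is at least
$$um-u^2\operatorname{tr}(\Sigma^2G)=u(m-k)+u\gamma\operatorname{tr}G.$$
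If $m<k$, then $\gamma<0$ and $\phi$ lies in $\operatorname{range}(U)\otimes\mathcal F$. The inner product then equals $u\gamma\langle\phi,UGU^\top\phi\rangle$, which is at least $u\gamma\operatorname{tr}G$ by (6).

In both cases, (8) shows that the right side of (9) is at least $\Phi^2$. The left side is at most $(\|Y_{\rm free}\psi\|+1)^2$. ∎

### A.4 Proof of Theorem 4(ii)

Let $r=\max\{p,d\}$. Form $A$ by stacking $sI_d$, then $r-d$ rows of zeros, then $n-r$ rows of ones. This matrix has $m=r$ and $\sigma_d(A)=s$. The first $r$ rows of $\tilde A$ form $X=\binom{sI_d}{0}+\Xi$, where $\Xi$ has independent signs. The other rows have rank at most one, so $\sigma_d(\tilde A)\le\sigma_{d-1}(X)$.

It suffices to treat subsequences along which $d/r\to\alpha\in(0,1]$ and $s^2/r\to\theta$. By [8, Theorem 1.1], the empirical spectral distribution of $X^\top X/r$ converges to a deterministic law $\mu$. For $\operatorname{Im}z>0$, the function $T(z)=\alpha\int(\lambda-z)^{-1}d\mu(\lambda)$ satisfies
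$$T\Big(\frac\theta{1+T}-(1+T)z+1-\alpha\Big)=\alpha.$$
By continuity this also holds for real $z<\min\operatorname{supp}\mu$, where $T>0$. With $u=1/(1+T)\in(0,1)$, it becomes
$$z=\theta u^2+u-\frac{\alpha u}{1-u}.$$
Hence $\min\operatorname{supp}\mu\le\lim\Phi_{p,d}(s)^2/r$. For every $\varepsilon>0$, a positive fraction of the eigenvalues of $X^\top X$ therefore lies below $\Phi_{p,d}(s)^2+\varepsilon r$, with probability tending to one. In particular, so does $\sigma_{d-1}(X)^2$. ∎

### A.5 Proof of Theorem 6

All estimates below hold with probability tending to one. Write $W=\mathcal H(E)$ and $Q=2^{-1/2}\binom UV$. Then $WQx=2^{-1/2}(EVx;E^\top Ux)$, and $\|W\|\le C_0\sqrt n$ by Lemma 1(a).

**Part (i).** Put $s=\sigma_k(A)$ and $\tau=(1-\varepsilon)(m+m')/\sqrt{8k}$. Then $s\le\tau$ and $\tau\asymp n/\sqrt k$. The projection $\Pi=\operatorname{diag}(I-UU^\top,I-VV^\top)$ commutes with $\mathcal H(A)$, and $\Pi Q=0$.

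For a unit vector $x\in\mathbb R^k$, let $z=\Pi WQx/\tau$. The map $x\mapsto Qx+z$ extends to an injective linear map on $\mathbb R^k$. So it suffices to show that the quadratic form of $\mathcal H(\tilde A)-sI$ is positive at every $Qx+z$. Its value is
$$x^\top(\Sigma-sI)x+x^\top Q^\top WQx+\Big(\frac2\tau-\frac s{\tau^2}\Big)\|\Pi WQx\|^2+z^\top\mathcal H(A)z+z^\top Wz.$$
We bound the five terms uniformly in $x$.

The first term is nonnegative.

For the second, let $u_i=U^\top e_i$ and $v_j=V^\top e_j$. Then $Q^\top WQ=\sum_{ij}E_{ij}Z'_{ij}$, where $Z'_{ij}=(u_iv_j^\top+v_ju_i^\top)/2$. Since $\sum_iu_iu_i^\top=\sum_jv_jv_j^\top=I_k$,
$$\sum_{ij}S_{ij}Z_{ij}'^2\preceq\sum_{ij}Z_{ij}'^2=\frac{k+1}2I.$$
The creation part of the free model thus has norm at most $\sqrt{(k+1)/2}$, and the free model has at most twice that norm. Theorem 2 with $r=k$ gives $\|Q^\top WQ\|\le(1+o(1))\sqrt{2k}$.

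For the third, Lemma 1(a) and (b) give
$$\|\Pi WQx\|^2\ge\|WQx\|^2-\|U^\top EV\|^2\ge\frac{m+m'}2-C\sqrt{nk}.$$
Its coefficient is at least $1/\tau$, so this term is at least $(1-o(1))\sqrt{2k}/(1-\varepsilon)$.

The fourth equals $\tau^{-2}(EVx)^\top ME^\top Ux$ with $M=A-U\Sigma V^\top$. Here $\|M\|\le s$ and $\|M\|_F\le s\sqrt n$. By Lemma 1(c), this term is $O(\sqrt{nk}/\tau)=o(\sqrt k)$.

The fifth is $O(n^{3/2}/\tau^2)=o(\sqrt k)$.

The sum is positive, which proves (i).

**Part (ii).** With $J$ denoting all-ones blocks, take
$$A=\begin{pmatrix}sI_k&0_{k\times q}&J\\0_{p\times k}&0&0\\J&0&0\end{pmatrix}.$$
Counting even entries gives $m\in[p,p+k]$ and $m'\in[q,q+k]$. Let $A_0$ be $A$ with both blocks $J$ replaced by zero. The difference has rank at most two, and $A$ contains $sI_k$ as a submatrix. Hence
$$\sigma_k(A)=s,\qquad\sigma_k(\tilde A)\le\sigma_{k-2}(A_0+E).$$

Let $U,V$ consist of the first $k$ coordinate vectors, and put $H=\mathcal H(A_0+E)-sI$. On the orthogonal complement of the range of $Q$, we have $\mathcal H(A_0)\preceq0$. That block of $H$ is therefore at most $-(s-\|E\|)I$, and $\|E\|=o(s)$. Its Schur complement is at most
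$$Q^\top WQ+\frac{\|WQ\|^2}{s-\|E\|}I.$$
By Lemma 1(b), $\|WQ\|^2\le(p+q)/2+C\sqrt{nk}$. So the scalar term is at most $(1+o(1))\sqrt{2k}/(1+\varepsilon)$.

The matrix $Q^\top WQ$ is a Wigner matrix with off-diagonal variance $1/2$. By the semicircle law, its third smallest eigenvalue is at most $-(1-o(1))\sqrt{2k}$. The Schur complement thus has at least three negative eigenvalues, and $H$ has at most $k-3$ nonnegative ones. This gives $\sigma_{k-2}(A_0+E)<s$. ∎

### A.6 Proofs of Lemmas 8 and 9

Fix $a$ and put $\omega_{a'}=1/(a'-a-\tfrac12)$. Call $a'$ *distant* if $|a'-a-\tfrac12|>L$.

**Proof of Lemma 8.** The ranges of the $U_{a'}$ are orthogonal and have dimension at most $b$. The two norm bounds follow, using $\sum_{j\ge L}(j+\frac12)^{-2}\le1/L$.

Completing the last group and adding groups up to $g_0$ adds only positive terms to the trace. With all sums running over distant $a'\le g_0$, we get
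$$\operatorname{tr}M_a\le\frac b{g_0}\sum a'\omega_{a'}+\sum_{a'>a}\omega_{a'}.$$
The second sum accounts for the ceilings in the group sizes. It is at most $1+\log g_0\le4b$.

In the first sum, write $a'\omega_{a'}=1+(a+\frac12)\omega_{a'}$. For distant $a'\in(a,2a]$, the term $\omega_{a'}$ cancels against $\omega_{2a+1-a'}$. Unpaired terms with $a'\le a$ are negative. For $a'>2a$, we have $(a+\frac12)\omega_{a'}\le1$. The first sum is therefore at most $2g_0$, and $\operatorname{tr}M_a\le6b$. ∎

**Proof of Lemma 9.**

*Step 1: Concentration.* Lemma 1(a) gives $\|E\|^2\le C_0^2n\le\Delta/4$ and $\|A_H^\top E_H\|\le C_0\sqrt{\Lambda d}$. Together with (3), this yields
$$\|K_H-\lambda_aI\|\le CR\sqrt{nd}.\tag{10}$$

Since $\mathbb E[E_H^\top M_aE_H]=(\operatorname{tr}M_a)I$, Lemma 8 and Lemma 1(b) with $t=N$ give, for large $L$,
$$E_H^\top M_aE_H\preceq\Big(6b+C_0\sqrt{2bN/L}+C_0N/L\Big)I\preceq\frac N2I.\tag{11}$$

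Let $Z=[U_a,\dots,U_{\min\{a+L,g\}}]^\top E_H$. It has at most $(L+1)b\le2N/L$ rows, and $\mathbb E[ZZ^\top]=NI$. Lemma 1(b), applied to $E_H^\top$ with $M=I_N$ and $t=(L+1)b$, gives
$$ZZ^\top\succeq\frac N2I.\tag{12}$$

These events hold for all $a$ except with probability at most $8de^{-Lb}\le1/d$.

*Step 2: The subspace.* Let $\mathcal X$ consist of the vectors $x$ in the row space of $Z$ for which $Zx$ is supported on group $a$. By (12), $\dim\mathcal X=|I_a|$, and every unit $x\in\mathcal X$ satisfies $\|U_a^\top E_Hx\|^2=\|Zx\|^2\ge N/2$.

*Step 3: Negativity.* The coefficients in (5) satisfy
$$\frac{\theta_{a'}}{\lambda_a-\theta_{a'}}=\frac{\lambda_a}\Delta\,\omega_{a'}-1\le\frac{\lambda_a}\Delta\,\omega_{a'}.$$
For unit $x\in\mathcal X$, consider $\sum_{a'}\omega_{a'}\|U_{a'}^\top E_Hx\|^2$.

- Group $a$ has $\omega_a=-2$ and contributes at most $-N$.
- The groups $a<a'\le a+L$ contribute zero.
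- The other non-distant groups have $\omega_{a'}<0$.
- The distant groups contribute at most $N/2$, by (11).

Using (10), $\lambda_a\ge\Lambda/2$ and $N\ge L^2\sqrt{nd}/R$, we obtain
$$x^\top\Gamma_ax\le CR\sqrt{nd}-\frac{\lambda_aN}{2\Delta}\le(C-cL^2)R\sqrt{nd}<0.\qquad∎$$

### A.7 Proof of Corollary 11

Let $d_0=\lceil C_1(1+d/R^2)\rceil$, where $C_1=C_1(\nu_0,\beta)$ is large. Then $d_0\le3C_1b$, so $N+d_0\le N'<d$ once $C$ is large. Run the construction with $d-N-d_0$ leaves, and let the last $d_0$ columns be $(Rw_0;Rw_0;w_j;0)$.

These new columns are orthogonal to the earlier ones and receive no noise in the first $3h$ rows. Their Gram matrix is $2hR^2\mathbf 1\mathbf 1^\top+hI$. After an orthogonal change of basis among them, they act as additional leaves. One has squared norm $h(2R^2d_0+1)\ge\beta^2\max\{\Lambda,nd\}$, and the rest have squared norm $h$. So $A$ has full column rank and the stated gap.

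The large leaf lies above $\Lambda$. It adds a negative semidefinite term to (5), and it shifts both the inertia count and the indices of the groups by one.

The small leaves have $h\le\lambda_a/2$, so they do not enter the inertia count. By Lemma 1(a), they add to (5) a term of norm at most $C_0^2d$, except with probability $2e^{-d}\le1/d$. This term is absorbed by the bound in (10).

Lemma 9 and the proof of Theorem 10(ii) now show that all $d-N-d_0$ singular values belonging to the groups $I_a$ decrease. ∎
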